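# The Embedding Principles in Width and Depth Are Complete for Local Minima of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding principles in width and in depth give two operations under which a ReLU network passes its critical points, and its local minima, to a larger network. One widens a layer. The other inserts a layer at least as wide as the narrower of its two neighbours. We prove a matching lower bound. Let $A$ be an architecture with input dimension $d\ge2$ and hidden widths $m_l\ge2$. An architecture $B$ inherits the critical local minima of $A$ on every data set if and only if it arises from $A$ by these two operations. One data set of size $O(d\sum_l m_l^2)$ excludes all other architectures at once, however deep or wide, even if only the loss value has to be matched. Hence the width requirement of the embedding principle in depth is optimal, and neither depth nor width can compensate for a lack of the other.

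**AMS subject classification:** 68T07

**Key words:** Loss landscape, embedding principle, ReLU network, lower bound.

## 1 Introduction

One way to study the loss landscape of a large neural network is to locate the landscapes of smaller networks inside it. The embedding principle in width [2–5] maps the critical points of a network to critical points of any wider network. Bai, Luo, Xu and Zhang [1] established an embedding principle in depth. Between layers of widths $m_l$ and $m_{l+1}$, they insert a layer of width at least $\min\{m_l,m_{l+1}\}$ that acts linearly on the training inputs. For ReLU, both operations can be performed without knowing the labels, and in a way that preserves the outputs, the Hessian inertia and local minimality.

Results on expressive power suggest that much more might be true. Every ReLU network can be reproduced exactly by a deep narrow network [12], and also by a network with only two hidden layers [13]. One may therefore hope for further embedding principles, which insert thinner layers or exchange width for depth. We show that there are none for local minima. Informally:

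> ***Completeness of the embedding principles:*** *a ReLU architecture inherits all local minima of another exactly when it is obtained from it by widening layers and by inserting layers as in [1].*

The proof has two ingredients. The first says that, for generic labels, inheriting a local minimum forces an inclusion between the ranges of the two output Jacobians. The second is a rigidity theorem: on a suitable finite set of inputs, this inclusion forces one network to contain the layers of the other, intact and in order. The second network may have far more parameters than there are samples, and its weights need not be related to those of the first.

Section 2 reviews related works and Section 3 fixes notation. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. Section 7 concludes. Proofs are in Appendix A.

## 2 Related works

Embeddings of critical points into wider networks go back to Fukumizu and Amari [2] and were developed in [3–5]. The use of inactive ReLU units to preserve local minima appears in [3]. The lifting in depth, and the merge map that controls its Hessian, are due to [1]. Our Proposition 4.1 collects these known constructions. The contribution of this paper is the converse.

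Zhang, Zhang and Luo [6] study sample-independent liftings between networks of equal depth with analytic activations. They also show that certain sample-dependent lifted points are saddles. Definition 4.1 is a fixed-input version of their notion, and Lemma 4.2 is in the spirit of their saddle results. Their work describes lifted points in a given wider network, whereas we determine which architectures admit them. Comparing the critical points of parametrizations through Jacobian ranges is standard; see [7].

Work on the identifiability of ReLU networks [8–11] detects the order of layers from the way the boundary of a later neuron bends at the boundary of an earlier one. We borrow this idea in the design of our inputs. Grillo and Montúfar [11] construct identifiable parameters under the same width assumption as ours, and rule out representations by shallower networks with generic parameters. That setting assumes equality of functions. We assume agreement on finitely many inputs and allow arbitrary parameters in the competing network. In view of [12, 13], our lower bound cannot follow from an obstruction to representing functions.

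## 3 Preliminaries

**Deep neural networks.** Write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. A network with architecture $A=(m_0,\dots,m_L)$ and parameter $\theta=(W^l,b^l)_{l\in[L]}$ computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\max\{z^l,0\}\ \ (l<L),\qquad f=z^L .$$
We call $h^l_j$ a *feature* and $D^l_j=\mathbf 1\{z^l_j>0\}$ a *gate*. A gate is *open* if it equals $1$. The competing architecture is $B=(m'_0,\dots,m'_{L'})$, with parameter $\eta$. Always $m_0=m'_0=d$ and $m_L=m'_{L'}=d'$.

**Definition 3.1 (embedding order).** We write $A\preceq B$ if there are indices $0=s_0<s_1<\dots<s_L=L'$ such that, for every $l\in[L]$,
$$m'_{s_l}\ge m_l,\qquad\text{and}\qquad m'_s\ge\min\{m_{l-1},m_l\}\quad\text{for } s_{l-1}<s<s_l .$$

**Loss function.** Given inputs $x_1,\dots,x_n$, let $F_A(\theta)\in\mathbb R^{nd'}$ be the vector of outputs. For labels $y\in\mathbb R^{nd'}$, the loss is $R_A(\theta)=\frac12\|F_A(\theta)-y\|^2$.

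As in [1], a fixed subgradient is assigned to the kink of the activation. We take the usual value $0$. Equivalently, we *freeze* all gates on all inputs at their values at $\theta$, which makes the outputs polynomials in the parameter. Let $J_A(\theta)$ be the Jacobian of the frozen outputs and $H_A(\theta)$ the Hessian of the frozen loss.

A point $\theta$ is *critical* if $J_A(\theta)^\top(F_A(\theta)-y)=0$. It is *regular* if no hidden pre-activation vanishes on an input. At regular points, $J_A$ and $H_A$ are the ordinary derivatives.

**Definition 3.2 (stable critical point).** A critical point is *stable* if it is a local minimum of the loss, or if its Hessian is positive semidefinite.

**Back propagation.** Fix an output coordinate $o$. At the output layer let $\beta$ be the $o$-th unit vector. For each hidden layer $s$ put
$$\rho^s=(W^{s+1})^\top\beta^{s+1},\qquad \beta^s=D^s\circ\rho^s .$$
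The entries of the Jacobian are
$$\partial f_o/\partial b^s_i=\beta^s_i,\qquad \partial f_o/\partial W^s_{ik}=\beta_i^s h^{s-1}_k. \tag{3.1}$$
Since $\rho^s\cdot h^s=\beta^s\cdot z^s=\beta^s\cdot h^s$, downward induction gives
$$f_o=\beta^s\cdot z^s+\sum_{t>s}\beta^t\cdot b^t. \tag{3.2}$$
For a hidden layer $s$, we may replace $z^s$ by $h^s$ in (3.2).

## 4 Theory of completeness

**Assumption 4.1.** The architecture $A$ has $L\ge2$ and $m_0,\dots,m_{L-1}\ge2$. The output dimension, and the depth and hidden widths of $B$, are arbitrary.

### 4.1 Label-independent lifting

**Definition 4.1 (label-independent lifting).** Given the inputs, $\eta$ is a *label-independent lifting* of $\theta$ if
$$F_B(\eta)=F_A(\theta),\qquad \operatorname{im}J_B(\eta)\subseteq\operatorname{im}J_A(\theta).$$

By taking orthogonal complements, the inclusion says that $\eta$ is critical for every label vector for which $\theta$ is critical. The lifting operator of [1] has this property.

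**Proposition 4.1 (known embeddings).** (See Appendix A.1 for proof.) *We have $A\preceq B$ if and only if $B$ arises from $A$ by repeatedly widening hidden layers and inserting layers at least as wide as their narrower neighbour. In that case, on any inputs, every $\theta$ has a label-independent lifting $\eta$ such that for all labels:*

*(i) if $\theta$ is critical, the two Hessians have equally many positive eigenvalues and equally many negative eigenvalues;*

*(ii) if $\theta$ is a local minimum, so is $\eta$.*

### 4.2 Rigidity on test inputs

A *pattern* specifies the set of open gates in each hidden layer of $A$. Let $\mathcal P$ consist of the following patterns, in which every layer not mentioned is fully open.

- **Interval patterns** at $l\in[L-1]$: the open set in layer $l$ is empty or an interval $[i:j]$.
- **Grid patterns** at $l\in[L-2]$: the open set is $[j:m_l]$ in layer $l$ and $[k]$ in layer $l+1$, where $j\in[m_l]$ and $k\in[m_{l+1}]$.

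There are at most $m_l^2$ interval patterns and $m_lm_{l+1}$ grid patterns at $l$. Hence $|\mathcal P|\le2\sum_{l=1}^{L-1}m_l^2$.

**Lemma 4.1 (existence of test regions).** (See Appendix A.2 for proof.) *There are a nonempty open set $\Theta$ of parameters of $A$ and open balls $U_\pi\subset\mathbb R^d$, $\pi\in\mathcal P$, such that every $\theta\in\Theta$ has pattern $\pi$ throughout $U_\pi$. Moreover, every $\theta\in\Theta$ satisfies the nondegeneracy conditions (G1)–(G3) of Appendix A.2.*

Call a finite set of inputs *rich* if it contains $2d+1$ points from each $U_\pi$, any $d+1$ of which are affinely independent. Rich sets exist with $n\le(4d+2)\sum_{l=1}^{L-1}m_l^2$.

**Proposition 4.2 (rigidity).** (See Appendix A.3 for proof.) *On rich inputs, if some $\theta\in\Theta$ has a label-independent lifting to $B$, then $A\preceq B$.*

### 4.3 Completeness of the embedding principles

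A critical point of $B$ may be chosen after the labels are known. The next lemma shows that this freedom does not help when the point has to be stable.

**Lemma 4.2 (stability forces label independence).** (See Appendix A.4 for proof.) *Fix any inputs. There are an open ball $Y$ of labels and, for each $y\in Y$, a regular local minimum $\theta(y)\in\Theta$ of $R_A$ with the following property. Suppose that, for all $y$ in a subset of $Y$ of positive measure, $B$ has a stable critical point with loss $R_A(\theta(y))$. Then some $\theta\in\Theta$ has a label-independent lifting to $B$.*

**Theorem 4.1 (one data set excludes all other architectures).** (See Appendix A.5 for proof.) *Let $A$ satisfy Assumption 4.1 and let the inputs be rich. For almost every label vector in some open ball, $R_A$ has a regular local minimum $\theta$ such that no architecture $B$ with $A\not\preceq B$ has a stable critical point with loss $R_A(\theta)$.*

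**Theorem 4.2 (completeness).** (See Appendix A.5 for proof.) *Under Assumption 4.1, the following are equivalent.*

*(i) $A\preceq B$.*

*(ii) On all inputs, every parameter of $A$ has a label-independent lifting to $B$.*

*(iii) On all data, for every critical point of $A$, some critical point of $B$ has the same outputs and the same number of negative Hessian eigenvalues.*

*(iv) On all data, for every critical local minimum of $A$, some critical local minimum of $B$ has the same outputs.*

*(v) On all data, for every regular local minimum of $A$, some stable critical point of $B$ has the same loss.*

**Remark 4.1.** Independent samples from any everywhere positive density are rich with probability tending to one as $n\to\infty$. The ball $Y$ is centred at the outputs of a network with architecture $A$. Thus Theorem 4.1 applies to random inputs, labelled by a suitable teacher with small noise.

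## 5 Consequences and examples

We say that $B$ *contains* $A$ if the conditions of Theorem 4.2 hold.

### 5.1 The width of an inserted layer

**Corollary 5.1 (optimality of the insertion width).** (See Appendix A.5 for proof.) *Insert one layer of width $w$ between layers $l$ and $l+1$ of $A$. The result contains $A$ if and only if $w\ge\min\{m_l,m_{l+1}\}$.*

A thin layer can remain an obstruction even when its neighbours are widened. For example, $(2,M,4,M,1)$ does not contain $(2,5,5,1)$ for any $M$.

### 5.2 Depth cannot replace width

No architecture whose hidden widths are all below $m$ contains $(d,m,1)$, whatever its depth. Yet $m$ hidden layers of width $d+2$ reproduce every output vector of $(d,m,1)$. In this standard construction [14], $d$ neurons carry a shifted copy of the input, one evaluates the next hidden neuron, and one stores a shifted partial sum.

For $m>d+2$, the narrow network therefore attains the predictions of the local minimum in Theorem 4.1. Every parameter that does so is either not critical or a strict saddle.

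### 5.3 Width cannot replace depth

No architecture with fewer layers than $A$ contains $A$, whatever its widths. This includes networks that interpolate arbitrary labels on the given inputs, and the two-hidden-layer networks of [13] that compute exactly the same function. Since $\preceq$ is antisymmetric, two architectures satisfying Assumption 4.1 contain each other only if they are equal.

## 6 Discussion

### 6.1 Saddles and kinks

The main theorem of [1] asserts only the existence of a critical point with the same outputs. Its construction also gives label independence, inertia preservation and preservation of local minima. Theorem 4.2 shows that each of these three properties alone forces $A\preceq B$.

We do not rule out that a local minimum of $A$ reappears in another architecture as a strict saddle whose position depends on the labels. Critical points of $B$ at kinks are covered by our results. Local minima at kinks where the back-propagated gradient is nonzero are not critical in the sense used here and in [1], and we make no claim about them.

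### 6.2 Other network architectures

The proof uses two neurons in each hidden layer that can switch independently. It does not cover $d=1$ or hidden layers of width one in $A$. It also uses that a closed gate has output zero, so leaky ReLU and ELU would need a separate argument.

## 7 Conclusion

For ReLU architectures with input and hidden widths at least two, inheritance of critical local minima is exactly the order generated by the embedding principles in width and depth. A single data set of polynomial size witnesses every failure of this order for a given $A$. The loss landscape thus distinguishes architectures that cannot be separated by their ability to reproduce outputs.

## Appendix A. Proofs

### A.1 Known embeddings

*Proof of Proposition 4.1.* Suppose $A\preceq B$. Insert $s_l-s_{l-1}-1$ layers of width exactly $\min\{m_{l-1},m_l\}$ between layers $l-1$ and $l$ of $A$, and then widen to obtain $B$. Conversely, $A\preceq A$, and applying either operation to $B$ preserves $A\preceq B$. This is because all layers from $s_{l-1}$ to $s_l$ have width at least $\min\{m_{l-1},m_l\}$.

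Liftings compose, so it suffices to treat two steps.

To add a neuron, give it zero incoming and outgoing weights and bias $-1$. Let $\Pi$ be the map that deletes its parameters.

To insert a layer of width $\min\{m_l,m_{l+1}\}$, factor $W^{l+1}=W''W'$ with one factor the identity. Choose the new bias $b'$ so large that the new pre-activations are positive on all inputs, and put $b''=b^{l+1}-W''b'$. Let $\Pi$ replace $(W',b',W'',b'')$ by $(W''W',\,W''b'+b'')$.

In both cases $\Pi(\eta)=\theta$ and the derivative $\Pi'=\Pi'(\eta)$ is surjective. Near $\eta$ we have $F_B=F_A\circ\Pi$, both for the true outputs and for the frozen ones. Hence $J_B=J_A\Pi'$, local minimality is preserved, and $H_B=\Pi'^\top H_A\Pi'$ at critical points. Sylvester's law of inertia finishes the proof. ∎

### A.2 Existence of test regions

Fix a hidden layer $l$ of $A$ and an output coordinate $o$. Let $\ell_j$ be the affine function of $x$ given by $z^l_j$ when all earlier gates are frozen open. Put
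$$c^l_{oj}=(W^L\cdots W^{l+1})_{oj},\qquad \gamma_j=c^l_{oj}\nabla\ell_j .$$
For $l\le L-2$, define linear forms on $\mathbb R^{m_{l+1}}$ by
$$Q_j(a')=\sum_k c^{l+1}_{1k}W^{l+1}_{kj}\,a'_k .$$
We identify sets with their indicator vectors. The nondegeneracy conditions are the following, for all applicable $l$ and $o$.

- **(G1)** Every weight matrix has full rank.
- **(G2)** $\sum_{j\in I}\gamma_j\ne0$ for every nonempty interval $I$, and $\gamma_1,\gamma_2$ are linearly independent.
- **(G3)** $Q_j([k])\ne0$ for all $j$ and all $k\ge1$, and $|Q_1([1])|\neq|Q_1([2])|$.

Each condition fails only on a proper algebraic subset of the parameter space. This is clear for (G1). Positive weights satisfy (G3) and the first part of (G2). For the second part, take rectangular identity matrices up to layer $l$ and positive weights afterwards. So the conditions hold on a dense open set.

*Proof of Lemma 4.1.* It suffices to find one parameter that realizes each $\pi\in\mathcal P$ at some point where no hidden pre-activation vanishes. Continuity then gives the balls and an open set of parameters, which we intersect with (G1)–(G3).

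Put $\varepsilon=1/(4L)$. For a hidden layer of width $m$, choose numbers $-\frac14=\nu_1<\dots<\nu_m=\frac14$. The layer receives a pair $(p,q)$ and computes
$$z_j=q-p-1+\varepsilon(2\nu_jp-\nu_j^2)=\omega-\varepsilon(p-\nu_j)^2,\qquad \omega:=q-p-1+\varepsilon p^2 .$$
It passes on the pair
$$p^+=(h_m-h_1)/\varepsilon-2,\qquad q^+=h_1 .$$
The first layer receives the first two coordinates of $x$. Since $z$ is affine in $(p,q)$ and $(p^+,q^+)$ is affine in $h$, this defines the hidden layers of a network with architecture $A$. The output layer is arbitrary.

We have $q^+\ge0$ and $z_m-z_1=\varepsilon p$. Hence $p^++2$ lies between $0$ and $p$, and it equals $p$ when the layer is fully open.

*Later layers.* If $q\ge0$ and $-2L\le p\le-\frac32$, then $z_j\ge\frac12-\varepsilon(L+\frac1{16})>0$ for all $j$, and $p^+=p-2$. So if a layer receives $q\ge0$ and $p\in[-4,-\frac32]$, all pre-activations in it and in the later hidden layers are positive.

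*Earlier layers.* Any pair $(p,q)$ with $p\ge-1$ and $q>0$ can be delivered to layer $l$ with all earlier pre-activations positive. To see this, give the previous layer
$$\tilde p=p+2,\qquad \tilde q=q+\tilde p+1+\varepsilon(\tilde p/2+1/16)>0 .$$
Then $q=z_1<\dots<z_m$ in that layer, so it passes on $(p,q)$. Repeat down to the input. The resulting $x$ depends continuously on $(p,q)$.

*Interval patterns.* For $[i:j]$, take $p=(\nu_i+\nu_j)/2$ and $\omega$ slightly larger than $\varepsilon(\nu_j-\nu_i)^2/4$. Then $q>0$. For the empty set take $(p,q)=(0,\frac12)$. In both cases $p^+\in[-\frac94,-\frac74]$, so the later layers are fully open.

*Grid patterns.* Fix $j<m=m_l$. For $p\ge\frac14$ take $\omega=\varepsilon(p-\nu_j)^2$. Then $q=p+1-\varepsilon(2\nu_jp-\nu_j^2)>0$, and $z_i$ has the sign of $i-j$. Therefore
$$q^+=0,\qquad p^+=(p-\nu_j)^2-(p-\nu_m)^2-2 .$$
This $p^+$ is at most $-\frac74$ at $p=\frac14$ and tends to infinity with $p$. So it takes every value in $[-\frac32,-\frac12]$.

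On that range, the pre-activations $z^+_k$ of layer $l+1$ decrease strictly in $k$. They are all positive at $p^+=-\frac32$ and all negative at $p^+=-\frac12$. Hence each open set $[k]$ occurs with no $z^+_i$ equal to zero: use $p^+=-\frac32$ if $k=m_{l+1}$, and a zero of $z^+_k+z^+_{k+1}$ otherwise. Layer $l+1$ passes on a first coordinate in $[-\frac72,-2]$, so the later layers are fully open.

At this point $z^l_j$ is the only vanishing pre-activation. A small increase or decrease of $q$ gives the open set $[j:m]$ or $[j+1:m]$ in layer $l$ and changes no other gate. This realizes every grid pattern. ∎

### A.3 Rigidity

Fix $\theta\in\Theta$ and a label-independent lifting $\eta$. Deleting inputs preserves Definition 4.1. We therefore keep only the $2d+1$ chosen points in each $U_\pi$, and call them a *cluster*.

An affine function is determined by its values on a cluster. If a product of two affine functions vanishes on a cluster, then one factor vanishes at $d+1$ of its points and so is identically zero.

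In this subsection $z,h,D,\beta,\rho$ refer to $B$, while $W^l,\ell_j,\gamma_j,Q_j$ refer to $A$. The common output on the inputs is $f$. Let $T_o$ be the projection of $\operatorname{im}J_A(\theta)$ to output coordinate $o$. Its elements are functions on the inputs, and each is affine on every cluster. By (3.1),
$$\beta^s_i\,h\in T_o\quad\text{for every linear combination $h$ of $1$ and the features of layer } s-1. \tag{A.1}$$
In particular $\beta^s_i\in T_o$, and hence $\rho^s_i\in T_o$.

**Lemma A.1 (constancy on clusters).** *All $\beta^s_i$ and $\rho^s_i$ are constant on each cluster.*

*Proof.* Use downward induction from the output layer. If $\beta^{s+1}$ is constant on a cluster, so is $\rho^s$. There $\beta_i^s$ is affine and satisfies $\beta^s_i(\beta_i^s-\rho_i^s)=0$. So it is identically $0$ or identically $\rho^s_i$. ∎

Fix $l\in[L-1]$ and put $m=m_l$. Let $C_I$ be the cluster of the interval pattern $I$ at $l$. Let $X_l=\bigcup_I C_I$ and $X_l^+=X_l\setminus C_\emptyset$. Write $a_j$ for the $j$-th gate in layer $l$ of $A$.

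On $X_l$, the function $f_o$ is a constant plus $\sum_ja_jc^l_{oj}\ell_j$. Differentiating in $\theta$ gives
$$T_o|_{X_l}\subseteq Z:=\Big\{p_0+\sum_ja_jp_j:\ p_0\in\mathbb R,\ \ p_1,\dots,p_m\text{ affine}\Big\}.$$
We use two elementary facts.

**(F1)** If $p_0+\sum_j a_jp_j+\sum_{j<k}a_ja_kp_{jk}=0$ on $X_l$ with affine coefficients, then all coefficients vanish. To see this, evaluate on $C_\emptyset$, then on the $C_{\{j\}}$, and then on the $C_{[j:k]}$ in order of increasing length.

**(F2)** An element of $Z$ that vanishes on $X_l^+$ vanishes on $X_l$. Indeed, its affine pieces satisfy $\tau_\emptyset=\tau_{\{1\}}+\tau_{\{2\}}-\tau_{\{1,2\}}$.

**Lemma A.2 (a layer cannot be split).** *There is a hidden layer $s_l$ of $B$ such that, for every $o$, the following hold on $X_l$.*

*(a) $\beta^t$ is constant for $t>s_l$.*

*(b) For each $j\in[m]$, some neuron $i$ of layer $s_l$ has gate $a_j$ and a nonzero constant $\rho^{s_l}_i$.*

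*(c) For $1\le t<s_l$, each $\beta^t_i$ is identically $0$ or identically $\rho^t_i$.*

*(d) For $1\le t\le s_l$, the span of the $\beta^t_i$ contains the $d$ components of $\sum_ja_j\gamma_j$.*

*Proof.* Fix $o$ and restrict all functions to $X_l$. The function $f_o$ is not affine, since its gradient is $0$ on $C_\emptyset$ and $\gamma_1\neq0$ on $C_{\{1\}}$. By (3.2) at layer $1$, some $\beta^s$ is therefore nonconstant. Take the largest such $s$. It is a hidden layer and satisfies (a). Both $\rho^s$ and the bias sum in (3.2) are constant.

*Step 1: the possible gates.* Call a neuron $i$ of layer $s$ *used* if $\beta^s_i\not\equiv0$. Its gate $D=\beta^s_i/\rho^s_i$ lies in $Z$ and is constant on clusters. So $D=p_0+\sum_ja_jp_j$ with constant coefficients. From $D^2=D$ and (F1) we get $p_jp_k=0$ for $1\le j<k$. Thus $D$ is $1$, some $a_j$, or some $1-a_j$. At least one used gate is nonconstant.

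Let $h$ be any linear combination of $1$ and the features of layer $s-1$. This includes all pre-activations of layer $s$. By (A.1), $Dh\in Z$ for every used gate $D$.

Suppose $1-a_j$ is used. Write $(1-a_j)h=p_0+\sum_ka_kp_k$ and multiply by $a_j$. Then (F1) gives $p_k=0$ for $k\ne j$. So every such $h$ is constant on $C_{\{k\}}$ for $k\neq j$. By (3.2) so is $f_o$, contradicting $\gamma_k\neq0$. Hence every nonconstant used gate is some $a_j$.

*Step 2: every $a_j$ is used.* Suppose $a_j$ is used. Then $a_jh\in Z$ vanishes on $C_\emptyset$ and on $C_{\{k\}}$ for $k\ne j$. Therefore
$$a_jh=a_jp_j\quad\text{for an affine function } p_j. \tag{A.2}$$
If the gate $1$ is also used, then $h=q_0+\sum_ka_kq_k\in Z$. In that case (A.2) and (F1) give $q_k=0$ for $k\neq j$.

Now suppose some $a_k$ is not used. By the preceding paragraph, the coefficient of $a_k$ vanishes in every term $\beta^s_iz^s_i$ of (3.2). But its coefficient in $f_o$ is $c^l_{ok}\ell_k\ne0$. This contradiction proves (b).

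So (A.2) holds for every $j$. The sets $\{a_j=1\}$ cover $X_l^+$ and all contain $C_{[m]}$, so the functions $p_j$ coincide. Thus each feature of layer $s-1$ agrees with a single affine function on $X^+_l$.

*Step 3: all earlier features are affine on $X_l^+$.* First suppose that $z^t$ or $h^t$ is affine on $X_l^+$ for some hidden layer $t$. Take gradients in (3.2) on each cluster of $X_l^+$, using Lemma A.1. This gives constant vectors $g_i\in\mathbb R^d$ with
$$\sum_ja_j\gamma_j=\sum_i\beta_i^tg_i \tag{A.3}$$
on $X^+_l$. By (F2), the identity holds on $X_l$.

Assume now that $1\le t<s$ and that $h^t$ is affine on $X^+_l$. Choose generic $w,w'\in\mathbb R^d$ and put
$$u_j=w\cdot\gamma_j,\qquad v_j=w'\cdot\gamma_j,\qquad u=\sum_ju_ja_j,\qquad v=\sum_jv_ja_j .$$
By (G2), $u$ has no zero on $X^+_l$, and the vectors $(u_j)$ and $(v_j)$ are linearly independent.

Let $h$ be a feature of layer $t-1$. By (A.1) and (A.3), $uh$ and $vh$ lie in $Z$. Both vanish on $C_\emptyset$, so $uh=\sum_ja_jp_j$ and $vh=\sum_ja_jq_j$ with affine $p_j,q_j$. Applying (F1) to $v\cdot(uh)=u\cdot(vh)$ gives
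$$v_jp_j=u_jq_j,\qquad v_jp_k+v_kp_j=u_jq_k+u_kq_j\quad(j<k).$$
For each $x\in\mathbb R^d$, these equations amount to the polynomial identity
$$\Big(\sum_jv_j\xi_j\Big)\Big(\sum_jp_j(x)\xi_j\Big)=\Big(\sum_ju_j\xi_j\Big)\Big(\sum_jq_j(x)\xi_j\Big)$$
in indeterminates $\xi_1,\dots,\xi_m$. The forms $\sum u_j\xi_j$ and $\sum v_j\xi_j$ are coprime. Hence $p_j=u_j\psi$ for all $j$, with one affine function $\psi$. So $uh=u\psi$, and $h=\psi$ on $X_l^+$.

By downward induction, all features before layer $s$ are affine on $X^+_l$. So is $z^t$ for every $t\le s$, and (A.3) gives (d).

*Step 4: conclusion.* Let $1\le t<s$. If $h_i^t$ vanishes on $X^+_l$, then its gate is closed there and $\beta^t_i=0$ there. Otherwise $h_i^t$ is a nonzero affine function on $X_l^+$, so it is positive somewhere in each cluster of $X_l^+$. Lemma A.1 then gives $\beta^t_i=\rho^t_i$ on $X^+_l$. In either case (F2) extends the identity to $X_l$, which proves (c).

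Finally, the neuron with gate $a_1$ has a feature that is zero on $C_{\{2\}}$ and positive on $C_{\{1\}}$. So $s$ is the first layer with a feature that is not affine on $X_l^+$. This description does not involve $o$, and we set $s_l=s$. ∎

**Lemma A.3 (order and intermediate widths).** *For $l\in[L-2]$ we have $s_l<s_{l+1}$, and $m'_t\ge\min\{m_l,m_{l+1}\}$ for $s_l\le t\le s_{l+1}$.*

*Proof.* Take $o=1$, and put $m=m_l$ and $s=s_l$. Let $X$ be the union of $X_l$, $X_{l+1}$ and the grid clusters at $l$. Label its clusters by $(a,a')$, the gate vectors of layers $l$ and $l+1$ of $A$. Write $\mathbf 1$ for a fully open layer. On $X$,
$$f_1=E_0(a')+\sum_ja_jQ_j(a')\ell_j ,$$
where $E_0$ is an affine function of $a'$ alone.

*Step 1: elements of $T_1$ that are constant on clusters.* With dots denoting a directional derivative in $\theta$, any $\tau\in T_1$ has the form
$$\tau=\dot E_0(a')+\sum_ja_j\big(\dot Q_j(a')\ell_j+Q_j(a')\dot\ell_j\big)$$
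on $X$. Suppose $\tau$ is constant on clusters. On the cluster $(\{j\},\mathbf 1)$, condition (G3) gives $\dot\ell_j=\lambda_j\ell_j+\mu_j$ for some constants $\lambda_j,\mu_j$.

Put $N_j=\dot Q_j+\lambda_jQ_j$. The gradient of $\tau$ on the cluster $([j:m],[k])$ is
$$\sum_{i\ge j}N_i([k])\nabla\ell_i=0 .$$
Since $\nabla \ell_j\ne0$, downward induction on $j$ gives $N_j([k])=0$. The vectors $[k]$ form a basis of $\mathbb R^{m_{l+1}}$, so $N_j=0$. Hence
$$\tau=E(a')+\sum_j\mu_ja_jQ_j(a')\quad\text{on }X, \tag{A.4}$$
where $E=\dot E_0$. If $\tau$ is constant on $X_l$, then all $\mu_j$ vanish, so $\tau$ depends only on $a'$. If $\tau$ is also constant on $X_{l+1}$, it is constant on $X$.

*Step 2: the order of the layers.* Fix $j<m$. Take the neuron of layer $s$ given by Lemma A.2(b) for $a_j$, and write $\beta,\rho$ for its backward quantities. Since $\rho$ is constant on $X_l$, Step 1 gives $\rho=\rho(a')$ on $X$. Since $\beta$ is a nonzero multiple of $a_j$ on $X_l$, (A.4) gives
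$$\beta=E(a')+\mu\,a_jQ_j(a'),\qquad\mu\ne0 .$$
By (G3), $\beta$ takes different values on the clusters $([j+1:m],[k])$ and $([j:m],[k])$. Each value is $0$ or $\rho([k])$. Therefore, for every $k$,
$$\big\{E([k]),\ E([k])+\mu Q_j([k])\big\}=\big\{0,\ \rho([k])\big\}. \tag{A.5}$$
In particular $|\rho([k])|=|\mu Q_j([k])|$.

Suppose $s_{l+1}\le s$. By Lemma A.2(a), $\beta^{s+1}$ is constant on both $X_l$ and $X_{l+1}$. By Step 1, $\rho$ is then constant on $X$. For $j=1$ this gives $|Q_1([1])|=|Q_1([2])|$, contrary to (G3). Hence $s<s_{l+1}$.

*Step 3: the widths.* Apply Lemma A.2(c) at $l+1$ to the neuron of Step 2. Since $\beta\ne0$ on the cluster $(\mathbf 1,\mathbf 1)$, we have $\beta=\rho$ on $X_{l+1}$. Thus $\rho([k])=E([k])+\mu Q_j([k])$, and (A.5) forces $E([k])=0$. So $\beta=\mu Q_j([k])$ on the cluster $(\mathbf 1,[k])$.

Let $\mathcal V^t\subseteq\mathbb R^{m_{l+1}}$ be the span of the $\beta_i^t$, evaluated on the clusters $(\mathbf 1,[k])$, $k\in[m_{l+1}]$. We have shown that $\mathcal V^s$ contains the vector $(Q_j([k]))_k$ for each $j<m$. By Lemma A.2(d) at $l+1$, it also contains the components of the gradient of $f_1$, which is $\sum_jQ_j([k])\nabla\ell_j$. Since $\nabla\ell_m\ne0$, it contains $(Q_m([k]))_k$ as well.

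The matrix $(Q_j([k]))_{k,j}$ arises from $W^{l+1}$ by multiplying its rows by nonzero numbers and taking partial sums of rows. By (G1), its rank is $\min\{m_l,m_{l+1}\}$. Lemma A.2(c) at $l+1$ gives $\mathcal V^t\subseteq\mathcal V^{t+1}$ for $t<s_{l+1}$. Hence, for $s\le t\le s_{l+1}$,
$$m'_t\ge\dim\mathcal V^t\ge\dim\mathcal V^s\ge\min\{m_l,m_{l+1}\}.\qquad∎$$

*Proof of Proposition 4.2.* Put $s_0=0$ and $s_L=L'$. By Lemmas A.2(b) and A.3, the $s_l$ increase strictly, $m'_{s_l}\ge m_l$, and the layers between $s_1$ and $s_{L-1}$ satisfy Definition 3.1. It remains to check the two ends.

Let $0<t<s_1$. The functions $a_j$ are linearly independent on $X_1$. So Lemma A.2(d) gives
$$m'_t\ge\operatorname{rank}(\gamma_1,\dots,\gamma_{m_1})=\operatorname{rank}W^1=\min\{m_0,m_1\}.$$

Let $s_{L-1}<t<L'$. Apply Lemma A.2(a) and (3.2) to every output coordinate. They show that the values of $f$ on $X_{L-1}$ lie in an affine subspace of dimension at most $m'_t$. On $C_{\{j\}}$, these values vary along the $j$-th column of $W^L$, because $\ell_j$ is not constant. Hence $m'_t\ge\operatorname{rank}W^L=\min\{m_{L-1},m_L\}$. ∎

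### A.4 Stability forces label independence

We use four standard facts from semialgebraic geometry [15].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

*Proof of Lemma 4.2.* Regular parameters form an open set. It is dense, as one sees by perturbing the biases layer by layer. Choose $\theta_*$ with maximal Jacobian rank among the regular parameters in $\Theta$.

By the constant rank theorem, a small open ball $\Theta_*\subseteq\Theta$ about $\theta_*$ consists of regular parameters and maps onto an embedded submanifold $\mathcal M=F_A(\Theta_*)$. Its tangent space at $F_A(\theta)$ is $\operatorname{im}J_A(\theta)$. On a small open ball $Y$ about $F_A(\theta_*)$, the nearest-point projection $P:Y\to\mathcal M$ is well defined and smooth. It satisfies $P(y+v)=P(y)$ for all small $v$ normal to $\mathcal M$ at $P(y)$.

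Choose $\theta(y)\in\Theta_*$ with $F_A(\theta(y))=P(y)$. This is a regular local minimum. Its loss is
$$V(y)=\tfrac12\|P(y)-y\|^2,\qquad\text{with}\qquad\nabla V(y)=y-P(y).$$

Now let $B$ be as in the statement. The function $V$, criticality and both alternatives in Definition 3.2 are semialgebraic. So on some nonempty open subset of $Y$ there is a $C^1$ family $\eta(y)$ of critical points of $B$ with loss $V(y)$. After shrinking this subset, all gates are independent of $y$, and the same alternative holds throughout.

Differentiate $V(y)=\frac12\|F_B(\eta(y))-y\|^2$, using the frozen outputs and criticality. This gives $\nabla V(y)=y-F_B(\eta(y))$. Hence $F_B(\eta(y))=P(y)$.

Fix $y_0$ in this subset and a vector $v\perp\operatorname{im}J_A(\theta(y_0))$. For small $t$, put
$$\eta_t=\eta(y_0+tv),\qquad J_t=J_B(\eta_t),\qquad r=P(y_0)-y_0 .$$
Then
$$F_B(\eta_t)=P(y_0),\qquad J_t^\top(r-tv)=0. \tag{A.6}$$
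It suffices to prove $J_0^\top v=0$. Since $v$ is an arbitrary normal vector, $\eta_0$ is then a label-independent lifting of $\theta(y_0)$.

*Case 1: the Hessian $H$ at $\eta_0$ is positive semidefinite.* Differentiating (A.6) at $t=0$ gives $J_0\dot\eta=0$ and $H\dot\eta=J_0^\top v$. Thus $\dot\eta^\top H\dot\eta=v^\top J_0\dot\eta=0$. Semidefiniteness gives $H\dot\eta=0$, so $J_0^\top v=0$.

*Case 2: $\eta_0$ is a local minimum.* Let $K$ be the set of directions $w$ along which every frozen hidden pre-activation that vanishes at $\eta_0$, on any input, has a strictly negative derivative. This set is open. It is also nonempty. Indeed, if the biases of each hidden layer $s$ decrease at rate $C^s$, the pre-activations of that layer have derivative $-C^s+O(C^{s-1})$, which is negative for large $C$.

Fix $w\in K$ and let $|t|$ be small. The point $\eta_t$ is close to $\eta_0$ and has the same outputs. So it too is a local minimum for the labels $y_0$.

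Every hidden pre-activation that vanishes at $\eta_t$ also vanishes at $\eta_0$, and its frozen derivative along $w$ is still negative at $\eta_t$. By induction over the layers, the gates at $\eta_t+\delta w$ equal those at $\eta_t$ for small $\delta>0$. Local minimality and (A.6) now give
$$0\le r^\top J_tw=t\,v^\top J_tw .$$
Letting $t\to0$ from both sides yields $v^\top J_0w=0$. This holds for all $w$ in a nonempty open set, so $J_0^\top v=0$. ∎

### A.5 Completeness

*Proof of Theorem 4.1.* Take $Y$ and $\theta(y)$ from Lemma 4.2. They do not depend on $B$. If $A\not\preceq B$, then Proposition 4.2 and Lemma 4.2 show that $B$ has a stable critical point with loss $R_A(\theta(y))$ only for $y$ in a null subset of $Y$. There are countably many architectures, so the union of these subsets is null. ∎

*Proof of Theorem 4.2.* By Proposition 4.1, (i) implies (ii), (iii) and (iv). By Proposition 4.2, (ii) implies (i). A regular local minimum is critical and has a positive semidefinite Hessian, so each of (iii) and (iv) implies (v). By Theorem 4.1, (v) implies (i). ∎

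*Proof of Corollary 5.1.* Sufficiency is Proposition 4.1. For necessity, suppose $w<\min\{m_l,m_{l+1}\}$ and $A\preceq B$. The inserted layer has index $l+1$ in $B$, and the indices $s_0,\dots,s_L$ omit exactly one layer $t$ of $B$.

- If $t<l+1$, then $s_l=l+1$, which requires $w\ge m_l$.
- If $t>l+1$, then $s_{l+1}=l+1$, which requires $w\ge m_{l+1}$.
- If $t=l+1$, then Definition 3.1 requires $w\ge\min\{m_l,m_{l+1}\}$.

Each case is a contradiction. ∎
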